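# Worst-Case Limits of Record-Local Embedding Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

NUDGE (Zeighami, Wellmer and Parameswaran, 2024) improves retrieval by moving each data embedding toward the queries that the record answers, with one shared step size tuned for accuracy. We determine how much any method of this form can guarantee. A *local rule* computes each record's vector as an arbitrary function of that record's queries, all pre-trained data embeddings, and $b$ bits tuned with full knowledge of the workload. We study worst-case top-1 accuracy for $n$ records with $k$ frozen query embeddings each, on instances where an arbitrarily small change to the data embeddings answers every query. In dimension 2, a local rule is always perfect. *In every dimension $d\ge3$, for fixed $k$ and $b=o(n)$, the best guarantee is $1/k+o(1)$, which is what memorizing one query per record achieves.* More queries make matters worse. For every fixed integer $r\ge4$ and $d\ge4r+2$, there are instances with $k=O(n^4)$ and inverse-polynomial margin on which accuracy is $O((b+1)\,n^{-1+3/r})$. In fixed dimension, this bound is optimal up to a factor $O(n^{3/r}\log n)$. None of the bounds needs a complexity assumption.

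## 1 Introduction

Dense retrieval answers a query with the record whose embedding has the largest inner product with the query's embedding. Zeighami et al. (2024) proposed to fine-tune such a system by editing the stored vectors. They proved that maximizing accuracy over all edits, a problem they call MaxA-EFT, is NP-hard. Their NUDGE methods maximize a similarity objective instead, under a bound on the size of the edit, and give large gains on standard benchmarks.

NUDGE is fast because its objective splits over records. Each record is updated from its own queries, and records interact only through a validated step size. This suggests two ways to improve accuracy while keeping the design. One could use more information about a record's queries than their sum, such as their covariance or their convex hull. One could also tune many shared parameters instead of one. NP-hardness says little about these options, because when perfect accuracy is attainable, MaxA-EFT is a linear feasibility problem. *How accurate can record-by-record fine-tuning be on instances that a small nudge would solve perfectly?*

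We answer this question for worst-case top-1 accuracy (Table 1). The update rule may use unlimited computation and shared randomness. It knows the record's entire query distribution, and its shared parameters are tuned on the test workload. Even so, from dimension three onward, it cannot guarantee noticeably more than storing one query per record, unless the number of tuned bits grows linearly with the number of records.

| Setting | Best worst-case accuracy of a local rule |
|---|---|
| $d=2$, any $k$ | $1$ |
| $d\ge3$, fixed $k$, $b=o(n)$ | $1/k+o(1)$ |
| fixed $r\ge4$ and $d\ge4r+2$, suitable $k=O(n^4)$, $b\le n$, inverse-polynomial margin | between $\Omega\big(\frac{b+1}{n\log n}\big)$ and $O\big(\frac{b+1}{n^{1-3/r}}\big)$ |

*Table 1: Guarantees for $n$ records, $k$ queries per record and $b$ tuned bits. On every instance considered, an arbitrarily small nudge attains accuracy 1.*

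**Contributions and Overview.**

- We define local rules, which include the NUDGE variants, and give simple rules that attain the guarantees in Table 1 (Sec. 3.1).
- We show that $1/k$ is asymptotically the best guarantee for fixed $k$, $d\ge3$ and $b=o(n)$ (Sec. 3.2.1).
- We show that with polynomially many queries per record, in a large constant dimension, each tuned bit buys the accuracy of at most a small power of $n$ records (Sec. 3.2.2).

## 2 Preliminaries

**Notation.** We write $[s]=\{1,\dots,s\}$. Norms are Euclidean for vectors and operator norms for matrices.

**Retrieval.** An *instance* has $n\ge2$ records. Record $i$ has a unit pre-trained embedding $D_i\in\mathbb R^d$ and a list $Q_i$ of $k$ unit query embeddings for which it is the ground-truth answer. Fine-tuned embeddings $W_1,\dots,W_n\in\mathbb R^d$ *answer* $q\in Q_i$ if
$$q\cdot W_i>q\cdot W_j\qquad\text{for all }j\ne i.$$
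This is the criterion used in MaxA-EFT. The *accuracy* of $W$ is the fraction of the $nk$ queries that it answers. Its *margin* is the minimum of $q\cdot(W_i-W_j)$ over $i\neq j$ and $q\in Q_i$.

**Repairable Instances.** An instance is *solvable* if some $W$ has accuracy 1. For $\rho\in(0,1]$, it is *$\rho$-repairable* if, for every $\gamma\in(0,1]$, some $W$ with $\max_i\|W_i-D_i\|\le\gamma$ has margin at least $\rho\gamma$.

## 3 Record-Local Embedding Fine-Tuning

Sec. 3.1 defines local rules and shows what they can achieve. Sec. 3.2 shows that they cannot achieve much more. Full proofs are in Appx. B.

### 3.1 Local Rules

**Definition 1.** A *local rule with $b$ bits* is a family of measurable maps
$$W_i^\theta=F_i(D,Q_i,\theta)\in\mathbb R^d,\qquad i\in[n],\quad\theta\in\{0,1\}^b .$$
Its accuracy on an instance is the largest accuracy of $W^\theta$ over all $\theta$. The maps may share a random seed. In that case $\theta$ is chosen after the seed, and accuracy is averaged over the seed.

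NUDGE-M sets $W_i=D_i+\gamma G_i/\|G_i\|$, where $G_i$ is the sum of the training queries of record $i$. This is a local rule whenever $\gamma$ is stored in $b$ bits, however $\gamma$ is selected. The same holds for NUDGE-N and for the iterative variants. Sampling a training set from the workload can be simulated with the seed. The string $\theta$ may also describe a linear query adaptor $M$, since $Mq\cdot W_i=q\cdot M^\top W_i$. The outputs of a local rule need not stay close to $D$.

**Proposition 1.** *Each of the following is achieved by a deterministic local rule.*

1. *With $b=0$, accuracy at least $\max\{1/k,1/n\}$ on all solvable instances.*
2. *With $b=0$ and $d=2$, accuracy 1 on all solvable instances.*
3. *With $b\le n$ bits, accuracy $\Omega\big(\frac{b+1}{nd\log(2d/\rho)}\big)$ on all $\rho$-repairable instances.*

The $1/k$ guarantee comes from replacing each embedding with one of the record's queries. The third rule writes as many correct embeddings into $\theta$ as will fit.

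### 3.2 Limits of Local Rules

#### 3.2.1 Few Queries per Record

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. There is $c=c(k,\varepsilon)>0$ such that, for all $d\ge3$, $n\ge1/c$ and $b\le cn$, every local rule with $b$ bits has accuracy at most*
$$1/k+\varepsilon$$
*on some $cn^{-4}$-repairable instance with $k$ queries per record. If also $d\ge16\ln n$, the instance can be taken $c$-repairable.*

Together with Proposition 1, this gives the exact limiting guarantee in every dimension $d\ge2$.

The proof places a record's queries along a line of random slope. Between each two consecutive queries it puts two tiny groups of other records, one just above the line and one just below. Suppose the record answers two of its queries, and each of the two groups between them answers a query too. Then the difference of two embeddings, one from each group, is almost perpendicular to the line. Neither group knows the slope, so this is unlikely. A record that answers two queries therefore silences a whole group. Repeating the construction inside every group shows that few records can do so.

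#### 3.2.2 Many Queries per Record

**Theorem 2.** *Fix an integer $r\ge4$. There is $C=C(r)$ such that for every $n\ge2$ there is $k\le Cn^4$ with the following property. For all $d\ge4r+2$ and $b\ge0$, every local rule with $b$ bits has accuracy at most*
$$C\,(b+1)\,n^{-1+3/r}$$
*on some $n^{-C}$-repairable instance with $k$ queries per record.*

Thus a rule with logarithmically many tuned bits can be held to within $n^{O(1/r)}$ of the chance level $1/n$. In fixed dimension, Proposition 1 matches the bound up to a factor $O(n^{3/r}\log n)$ for all $b\le n$.

In the proof, each record receives a hyperplane section of an integer grid, seen through a random linear map. Small offsets make the records separable. If two records answer the endpoints of two segments that nearly cross, the difference of their embeddings is almost perpendicular to both segments. Each record knows only one of the two directions, and Lemma 4 shows that they then almost never produce such a difference. A counting argument shows that high accuracy requires many crossings. Finally, we perturb the map independently along a tree, so that $b$ bits can permit crossings at only $O(b+1)$ nodes in expectation.

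### 3.3 Scope of the Bounds

**Normalization.** At the cost of one more dimension, the repairing nudge can also satisfy the unit-norm constraint of NUDGE-N. Append a zero coordinate to a hard instance, which does not affect the proofs of the accuracy bounds. Take a repair $W$ of radius $t=\gamma^2/4$, divide it by $1+t$, and use the new coordinate to give each vector unit norm. All rankings are preserved. The new vector of record $i$ has inner product at least $(1-t)/(1+t)$ with $D_i$, so it lies within distance $2\sqrt t=\gamma$ of $D_i$.

**Ties.** Our instances give groups of records the same pre-trained embedding. The accuracy bounds use only that $D$ is fixed in advance. They survive any fixed perturbation of each $D_i$ by at most $\gamma$, after which a nudge of radius $2\gamma$ is still perfect.

**Limitations.** The theorems concern top-1 accuracy with one vector per record, and they do not cover nonlinear changes to the query encoder. They are worst-case statements with large constants, and they do not conflict with NUDGE's benchmark results.

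## 4 Related Work

The closest work is Zeighami et al. (2024), whose negative results are the NP-hardness of MaxA-EFT and the unboundedness of the unconstrained similarity objective. Moving document vectors toward relevant queries goes back to Brauen (1971). Amendola et al. (2026) edit embeddings by solving a convex program with pairwise ranking constraints, which is not a local rule. Weller et al. (2025) and Bangachev et al. (2026) study when good embeddings exist, whereas on our instances they always do. Wikum et al. (2026) prove statistical-query hardness for learning query encoders. Our bounds allow unlimited data and computation.

In classification terms, a local rule trains each class's weight vector without negative examples. Yu et al. (2020) observe that federated training with positive labels alone can collapse the embeddings, and they prevent this with a server-side step that couples the classes. Positive-only PAC learning (see Ben-David et al., 2026) concerns learning one concept from a finite sample. Communication bounds for distributed classification (Daumé III et al., 2012) limit the length of messages. Here each record outputs an exact real vector, and the restriction is that the vectors are used directly as scores. We know of no earlier bound on the accuracy of all such rules.

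Our proofs borrow several ideas. Hiding a small separating signal under large noise along its level sets appears in hardness proofs for halfspaces (Guruswami and Raghavendra, 2009). Simulating a tree of linear splits by one linear argmax appears in Daniely et al. (2012). Lemma 3 is the usual random construction of a subspace-evasive set (see Dvir and Lovett, 2012). Lemma 2 and the counting of popular sums are standard.

## 5 Conclusion

We determined the worst-case top-1 accuracy of record-local fine-tuning on solvable instances. The answer is asymptotically exact for a fixed number of queries per record and sublinear tuning. It is nearly tight for polynomially many queries in large constant dimension. In these regimes, a better update formula cannot substantially improve on the simple rules of Proposition 1, and a stronger guarantee requires more communication between records. It remains open whether the factor $n^{3/r}$ in Theorem 2 can be made subpolynomial in a fixed dimension, and whether near-chance accuracy can be forced at constant margin.

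## References

- M. Amendola, A. Mallia, R. Perego. Embedding surgery: Localized updates for adaptive ranking correction in dense retrieval. arXiv:2609.05110, 2026.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.
- T. Brauen. Document vector modification. In *The SMART Retrieval System*, Prentice-Hall, 1971.
- A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. *NeurIPS*, 2012.
- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Protocols for learning classifiers on distributed data. arXiv:1202.6078, 2012.
- Z. Dvir, S. Lovett. Subspace evasive sets. *STOC*, 2012.
- V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 2009.
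- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- A. Wikum, N. Mishra, A. Saberi, T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.
- F. Yu, A. Rawat, A. Menon, S. Kumar. Federated learning with only positive labels. arXiv:2004.10342, 2020.
- S. Zeighami, Z. Wellmer, A. Parameswaran. NUDGE: Lightweight non-parametric fine-tuning of embeddings for retrieval. arXiv:2409.02343, 2024.

## A Appendix Overview

Appx. B.1–B.3 prove Proposition 1, Theorem 1 and Theorem 2. Four technical lemmas are stated where they are first needed and proved in Appx. B.4.

## B Proofs

### B.1 Proof of Proposition 1

Let $W^*$ have accuracy 1.

**Part 1.** No query belongs to two records. If every record outputs its first query, that query has score 1 on its own record and a smaller score on all others. This gives accuracy at least $1/k$.

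Alternatively, record 1 outputs the point of smallest norm in the convex hull of $Q_1$, and all other records output 0. That point is nonzero because $W_1^*-W_2^*$ has positive inner product with all of $Q_1$. It therefore also has positive inner product with all of $Q_1$, which gives accuracy at least $1/n$.

**Part 2.** The vectors on which $W_i^*$ has the strictly largest score form a convex cone inside an open half-plane, and these cones are disjoint. So the shortest circular arcs containing the lists $Q_i$ are disjoint, and each has half-angle $\vartheta_i<\pi/2$. Record $i$ outputs the midpoint of its arc divided by $\cos\vartheta_i$. Its score on a unit vector is at least 1 exactly on its own arc.

**Part 3.** Take $W^*$ with norms at most 2 and margin $\rho$. Each $W_i^*$ can be described to within $\rho/4$ using $\ell=O(d\log(2d/\rho))$ bits. Let $t=\lfloor b/\ell\rfloor$. If $t\le1$, use Part 1. Otherwise let $\theta$ describe the first $t$ vectors. These records output their rounded vectors, and all other records output the average of the $t$ rounded vectors. Every query of the first $t$ records is answered. In both cases accuracy is at least $\max\{1,t\}/n\ge(b+1)/(2\ell n)$. ∎

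### B.2 Proof of Theorem 1

**Setup.** For both theorems we construct a random instance with a fixed $D$, and bound the expected accuracy of every deterministic rule. Averaging over the seed extends the bound to randomized rules, and some instance is then at least as hard as the average.

A *configuration* gives each record $i$ a list $P_i$ of $k$ points in $\mathbb R^p$. Given affine functions $\phi_i(x)=\beta_i+g_i\cdot x$, record $i$ *wins* $x\in P_i$ if $\phi_i(x)>\phi_j(x)$ for all $j\neq i$. The configuration has *gap* $\rho_0\in(0,1]$ if some functions with $|\beta_i|,\|g_i\|\le1$ satisfy all these inequalities with slack at least $\rho_0$.

Several configurations, which we call *clusters*, are turned into one instance in dimension $d\ge p+1$ as follows. Choose $\omega\in(0,1/16]$, unit vectors $u_t$ with $u_t\cdot u_{t'}\le1-8\omega$ for $t\ne t'$, and linear isometries $E_t:\mathbb R^p\to u_t^\perp$. A record $i$ in cluster $t$ gets $D_i=u_t$. Its queries are the normalizations of $u_t+\omega E_tx$ for $x\in P_i$.

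An embedding $W_i$ for this record defines the affine function $\phi_i(x)=W_i\cdot(u_t+\omega E_tx)$. If a query is answered, then its point is won within its cluster. For a local rule and fixed $\theta$, the function $\phi_i$ depends on $P_i$ alone. We call such functions *local*.

**Lemma 1.** *If every cluster lies in the unit ball and has gap $\rho_0$, the instance is $(\omega^2\rho_0/4)$-repairable.*

**Lemma 2.** *For each $\theta\in\{0,1\}^b$, let $S^\theta$ be a sum of independent $[0,1]$-valued variables with $\mathbb E S^\theta\le\mu$. Then $\mathbb E\max_\theta S^\theta\le(1+\lambda)\mu+b/\lambda$ for every $\lambda\in(0,1]$.*

**Construction.** Set
$$B=2k-2,\qquad H=\lceil6B/\varepsilon\rceil,\qquad n_0=HB^{H-1},\qquad\delta=\frac{\varepsilon}{120(k+1)n_0^2}.$$
For $h\ge1$, define a random planar configuration $\mathcal C_h$ recursively.

1. Draw $(a,s)$ uniformly from $[-1,1]^2$.
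2. For each integer $0\le t<B^{h-1}$, create a record with the points $(x,\ a+sx+\delta t/B^{h-1})$ for $x\in[k]$.
3. If $h\ge2$, then for each $g\in\{\frac32,\frac52,\dots,k-\frac12\}$ and each sign, take an independent copy of $\mathcal C_{h-1}$. Scale it by $\delta/(8k)$ and translate it by $(g,\ a+sg\pm3\delta)$. These two copies are the *upper* and *lower child at $g$*.

We view $\mathcal C_H$ as a $B$-ary tree with $H$ levels, in which a node owns the records created in its step 2. Each level has $B^{H-1}$ records, divided equally among its nodes, so there are $n_0$ records in total.

By induction, all points of $\mathcal C_h$ have norm at most $4k$. Hence each child lies within $\delta/2$ of its translation vector. In a node's own coordinates, the height $y-a-sx$ lies in $[0,\delta)$ on the node's records, in $[2\delta,4\delta]$ on upper children, and in $[-4\delta,-2\delta]$ on lower children.

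**Separability.** Suppose two groups of records each have positive gap, and an affine function is positive on the first group's points and negative on the second's. Adding a large multiple of it to the first group's functions, and rescaling, shows that the union has positive gap.

At a node, lines of slope $s$ split off the upper children, the lower children and each of the node's records. Vertical lines split the children on each side. By induction, every outcome of $\mathcal C_H$ has positive gap.

Scale $\mathcal C_H$ by $1/(4k)$ so that it lies in the unit ball. Its best gap is a continuous function of the draws, which range over a compact set. So all outcomes have a common gap $\rho_0=\rho_0(k,\varepsilon)>0$.

**Hidden Slopes.** Fix local functions $\phi_i$. Let $i$ and $j$ be records anywhere in the upper and lower child, respectively, at the same $g$ of a node with draw $(a,s)$. Let $(V_x,V_y)$ be the gradient of $\phi_i-\phi_j$. Call the pair *exceptional* if
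$$V_y\ne0\quad\text{and}\quad|s+V_x/V_y|<20\delta .$$
The ratio $V_x/V_y$ is the same in every node's coordinates, since they differ by translations and uniform scalings.

Condition on the draws of all other nodes. Then $P_i$ and $P_j$, and hence the gradient, depend only on $a+sg$. The pair $(a+sg,s)$ has density at most $1/4$, and $|a+sg|\le k+1$. So $(i,j)$ is exceptional with probability at most $\frac14(2k+2)(40\delta)=20(k+1)\delta$. By a union bound, with probability at least $1-\varepsilon/6$ no pair is exceptional.

**Cost of Winning Twice.** Assume that no pair is exceptional. Call a node *active* if one of its own records wins at least two points. We claim that every active non-leaf node has a child in which no point is won.

Let record $t$ of the node win two points, and choose $g$ between their first coordinates. Write $\xi=x-g$, and let $\zeta$ be the height above the line of record $t$. Suppose that a record $i$ in the upper child at $g$ wins a point. That point has $|\xi|\le\delta/2$ and $0<\zeta\le5\delta$. Write
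$$\phi_i-\phi_t=c_0+c_1\xi+c_2\zeta .$$
This function is negative on the segment between the two points won by $t$. In particular it is negative at $(\xi,\zeta)=(\pm\frac12,0)$, so $c_0<-|c_1|/2$. It is positive at the point won by $i$, so there $c_2\zeta>|c_1|(1-\delta)/2\ge|c_1|/4$. Therefore
$$c_2>0,\qquad|c_1|<20\delta c_2 .$$
If a record $j$ in the lower child at $g$ also wins a point, the same argument shows that the coefficients of $\phi_j-\phi_t$ satisfy $c_2'<0$ and $|c_1'|<20\delta|c_2'|$. The gradient of $\phi_i-\phi_j$ is then
$$V_y=c_2-c_2'>0,\qquad V_x=(c_1-c_1')-sV_y,$$
with $|c_1-c_1'|<20\delta V_y$. So $(i,j)$ is exceptional, a contradiction. This proves the claim.

**Counting Active Nodes.** A uniformly random downward path from any node contains at most $B$ active nodes in expectation. We show this by induction. It is clear at a leaf and at an inactive node. At an active node, one child contains no active node, so the expectation is at most $1+\frac{B-1}{B}B=B$.

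Applied at the root, this shows that active nodes own at most a fraction $B/H\le\varepsilon/6$ of the records. Every other record wins at most one point. Allowing for the chance of an exceptional pair, the expected fraction of points won in $\mathcal C_H$ is at most $1/k+\varepsilon/3$.

**Handling the Tuned Bits.** Let $T=\lfloor n/n_0\rfloor$. Use $T$ independent copies of $\mathcal C_H$ as clusters, and take the remaining $n-Tn_0$ records from one more copy. For fixed $\theta$, the fractions won in the $T$ full clusters are independent. If $S^\theta$ is their sum, the accuracy of $W^\theta$ is at most $(S^\theta+1)/T$. Lemma 2 with $\lambda=\varepsilon/3$ bounds the rule's expected accuracy by
$$\Big(1+\frac\varepsilon3\Big)\Big(\frac1k+\frac\varepsilon3\Big)+\frac{1+3b/\varepsilon}{T}.$$
This is at most $1/k+\varepsilon$ when $n\ge1/c$, $b\le cn$ and $c$ is small enough.

It remains to place the clusters, of which there are at most $n$. For any $d\ge3$, take $u_t=(\cos(t/n),\sin(t/n),0,\dots,0)$ and $\omega=1/(24n^2)$. If $d\ge16\ln n$, Hoeffding's inequality gives $n$ normalized sign vectors with pairwise inner products at most $1/2$, so we can take $\omega=1/16$. In both cases Lemma 1 gives the stated repairability, after decreasing $c$. ∎

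### B.3 Proof of Theorem 2

**Setup.** We use a single cluster, embedded as in Appx. B.2 with $\omega=1/16$. All implicit constants depend only on $r$. Set
$$m=4r,\qquad p=m+1,\qquad L=\lceil n^{1/r}\rceil,\qquad k=\lceil L^{m-2}/m\rceil=O(n^4).$$
An affine subspace of dimension $t$ contains at most $L^t$ points of $[L]^m$, because it projects injectively onto some $t$ coordinates.

**Lemma 3.** *There are $a_1,\dots,a_n\in[L]^m$ such that any $m$ of them, with distinct indices, span a space of dimension at least $2r$.*

On $[L]^m$, the function $z\mapsto a_i\cdot z$ takes values in $[mL^2]$. So there are $t_i\in[mL^2]$ and a set $Z_i$ of $k$ grid points on which $a_i\cdot z=t_i$. Write $\hat z=(1,z)$, and let $\nu_i$ be the normalization of $(-t_i,a_i)$, a vector of norm at most $2mL^2$. Then $\nu_i\cdot\hat z=0$ for all $z\in Z_i$.

**Construction.** Name the records by distinct strings $i=(i_1,\dots,i_r)\in[L]^r$, and write $i|\ell$ for the prefix of length $\ell$. The prefixes of length $\ell\in\{0,\dots,r-1\}$ are the *nodes of level $\ell$*. Each level has at most $n$ nodes. Give each node $v$ an independent $p\times p$ matrix $A_v$ with independent standard Gaussian entries.

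Fix a unit vector $e\in\mathbb R^p$. For a small $\delta$ chosen below, define
$$\sigma_0=\delta,\qquad\tau_\ell=\delta\sigma_\ell^2,\qquad\sigma_{\ell+1}=\delta\tau_\ell .$$
The list $P_i$ consists, in a fixed order, of the points
$$x_i(z)=\sum_{\ell=0}^{r-1}\big(\sigma_\ell A_{i|\ell}\,\hat z+\tau_\ell\, i_{\ell+1}\,e\big),\qquad z\in Z_i .$$

For a node $v$ of level $\ell$, put
$$M_v=\sum_{h\le\ell}\sigma_hA_{v|h},\qquad c_v=\sum_{h<\ell}\tau_hv_{h+1}e .$$
Let $w_v$ be a unit vector orthogonal to the last $m$ columns of $M_v$. Call an outcome *regular* if $\|A_v\|\le K$ and $|w_v\cdot e|\ge1/K$ for all nodes $v$.

Markov's inequality gives $\Pr(\|A_v\|>K)\le p/K$. Up to sign, $w_v$ is uniform on the sphere, so $\Pr(|w_v\cdot e|<1/K)=O(1/K)$. We can therefore fix $1\le K=O(n)$ such that the outcome is regular with probability at least $1/2$. Now fix $\delta=n^{-O(1)}$ small enough that
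$$\delta rL(Kp+1)\le\frac1{4K},\qquad 3n^2L^{4m}\,(144m^2L^5\delta)^{1/4}\le\frac1n. \tag{1}$$

Suppose that the matrices of all prefixes of $i$ have norm at most $K$. The $\ell$-th term of $x_i(z)$ then has norm at most $\sigma_\ell L(Kp+1)$. By (1), $\|x_i(z)\|\le1$, and for $v=i|\ell$,
$$\big\|x_i(z)-M_v\hat z-c_v-\tau_\ell\, i_{\ell+1}e\big\|\le\frac{\tau_\ell}{4K}. \tag{2}$$

**Separability.** Consider a regular outcome. For a node $v$ of level $\ell$ and $t\in[L]$, define
$$h_v(x)=\frac{w_v\cdot\big(x-M_v(1,0,\dots,0)^\top-c_v\big)}{\tau_\ell\,(w_v\cdot e)},\qquad\psi_{v,t}=2t\,h_v-t^2 .$$
If $i|\ell=v$, then (2) gives $|h_v-i_{\ell+1}|\le1/4$ on $P_i$. Hence, on $P_i$ and for $t\ne i_{\ell+1}$,
$$\psi_{v,i_{\ell+1}}-\psi_{v,t}=(h_v-t)^2-(h_v-i_{\ell+1})^2\ge\tfrac12 .$$
There is a number $1\le\Psi=n^{O(1)}$, independent of the outcome, that bounds every $|\psi_{v,t}|$ on the unit ball. Set
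$$\phi_i^*=\sum_{\ell=0}^{r-1}(16\Psi)^{-\ell}\,\psi_{i|\ell,\,i_{\ell+1}} .$$
If the longest common prefix of $i$ and $j$ has level $\ell$, the earlier terms of $\phi_i^*$ and $\phi_j^*$ cancel. On $P_i$ we get
$$\phi_i^*-\phi_j^*\ge(16\Psi)^{-\ell}\Big(\frac12-2\Psi\sum_{h\ge1}(16\Psi)^{-h}\Big)\ge\frac{(16\Psi)^{-\ell}}4 .$$
Dividing by $2\Psi$ normalizes the coefficients. So the configuration has gap $n^{-O(1)}$, and by Lemma 1 the instance is $n^{-O(1)}$-repairable.

**Crossings Are Rare.** We now work with the unconditioned Gaussian matrices, and fix local functions $\phi_i$. Distinct records $i,j$ *cross* if there are $z,z'\in Z_i$ and $y,y'\in Z_j$ such that:

- $z+z'=y+y'$;
- $a_j\cdot(z-z')\ne0$ and $a_i\cdot(y-y')\ne0$;
- $\phi_i>\phi_j$ at $x_i(z)$ and $x_i(z')$, while $\phi_j>\phi_i$ at $x_j(y)$ and $x_j(y')$.

A node $v$ is *bad* if it is the longest common prefix of two crossing records, all of whose prefixes have matrices of norm at most $K$. We show that, conditionally on all matrices except $A_v$,
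$$\Pr(v\text{ is bad})\le1/n. \tag{3}$$
The main tool is the following lemma.

**Lemma 4.** *Let $X,Y$ be independent Gaussian vectors in $\mathbb R^p$ with identity covariance and arbitrary means. Let $f,g:\mathbb R^p\to\mathbb R^p$ be measurable, and let $V=f(X)-g(Y)$. For $\eta>0$ and $R\ge1$,*
$$\Pr\big(|V\cdot X|<\eta\|V\|,\ \ |V\cdot Y|<\eta\|V\|,\ \ \|X\|\le R\big)\le3(\eta R)^{1/4}.$$

Let $v$ have level $\ell$. Fix $i,j$ with longest common prefix $v$, and fix $z,z',y,y'$ satisfying the first two conditions. Put $\alpha=(\hat z-\hat z')/2$ and $\beta=(\hat y-\hat y')/2$. Let $\phi=\phi_i-\phi_j$ have gradient $V$.

Suppose these choices witness that $v$ is bad, and let $x_0=M_v(\hat z+\hat z')/2+c_v$. By (2), the two points of $i$ are within $2L\tau_\ell$ of $x_0\pm M_v\alpha$. The two points of $j$ are within the same distance of $x_0\pm M_v\beta$. The third condition then gives
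$$|V\cdot M_v\alpha|-2L\tau_\ell\|V\|<\phi(x_0)<-|V\cdot M_v\beta|+2L\tau_\ell\|V\| .$$
Together with (1), this implies
$$|V\cdot M_v\alpha|+|V\cdot M_v\beta|<4L\tau_\ell\|V\|,\qquad\|M_v\alpha\|\le1. \tag{4}$$

To bound the probability of (4), generate $A_v$ as
$$A_v=A'+\frac{X_0\,\nu_j^\top+Y_0\,\nu_i^\top}{\sqrt2}.$$
Here $A',X_0,Y_0$ are independent, and $X_0,Y_0$ are standard Gaussian vectors. The rows of $A'$ are independent centered Gaussians with covariance $I-\frac12(\nu_i\nu_i^\top+\nu_j\nu_j^\top)$, which is positive semidefinite.

Condition also on $A'$. Since $\nu_i\cdot\hat z=0$ on $Z_i$, the list $P_i$ depends only on $X_0$. Likewise, $P_j$ depends only on $Y_0$. Moreover,
$$M_v\alpha=\kappa X,\qquad M_v\beta=\kappa'Y,$$
where $X$ and $Y$ are fixed translates of $X_0$ and $Y_0$, $\kappa=\sigma_\ell(\nu_j\cdot\alpha)/\sqrt2$, and $\kappa'=\sigma_\ell(\nu_i\cdot\beta)/\sqrt2$. The numbers $a_j\cdot(z-z')$ and $a_i\cdot(y-y')$ are nonzero integers, so
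$$|\kappa|,|\kappa'|\ge\frac{\sigma_\ell}{6mL^2}.$$
Thus $V$ has the form $f(X)-g(Y)$, and (4) implies the event of Lemma 4 with
$$\eta=\frac{24mL^3\tau_\ell}{\sigma_\ell},\qquad R=\frac{6mL^2}{\sigma_\ell},\qquad\eta R=144m^2L^5\delta .$$
There are at most $n^2L^{4m}$ choices of $i,j,z,z',y,y'$. A union bound and (1) prove (3).

**Handling the Tuned Bits.** Fix a level $\ell$ and condition on the matrices of all earlier levels. For fixed $\theta$, whether a node of level $\ell$ is bad now depends only on the matrices in its own subtree. These events are therefore independent, and by (3) their probabilities sum to at most 1. Apply Lemma 2 with $\lambda=1$ and sum over the levels. The total number $N^\theta$ of bad nodes satisfies
$$\mathbb E\max_\theta N^\theta\le r(b+2). \tag{5}$$

**Accuracy Requires Crossings.** Fix a regular outcome and a value of $\theta$, with $N$ bad nodes. Let $C_i$ be the set of $z\in Z_i$ for which record $i$ wins $x_i(z)$. Call $s\in[2L]^m$ *popular for $i$* if more than $L^{2r}$ ordered pairs in $C_i$ sum to $s$. Let $\pi_i$ be the number of such $s$. Each $s$ has at most $|C_i|$ representations, so
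$$|C_i|^2\le\pi_i|C_i|+(2L)^mL^{2r},\qquad\text{and hence}\qquad|C_i|\le\pi_i+2^{m/2}L^{3r}. \tag{6}$$

Fix $s$, and let $S$ be the set of records for which $s$ is popular. For distinct $i,j\in S$, draw an arc $i\to j$ if $a_j\cdot(z-z')=0$ for all $z,z'\in C_i$ with $z+z'=s$.

Every out-degree is less than $m$. Otherwise, by Lemma 3, the equations $a_j\cdot(2z-s)=0$ would confine $z$ to an affine subspace of dimension at most $m-2r=2r$. That would leave at most $L^{2r}$ pairs, contradicting popularity.

Ignoring directions, every nonempty subgraph therefore has a vertex of degree less than $2m$. Choosing such vertices greedily gives an independent set $S'$ with $|S'|\ge|S|/(2m)$. Any two records of $S'$ cross, so their longest common prefix is bad. In the tree formed by the strings of $S'$, every branching node is thus bad, and each has at most $L$ children. Hence $|S'|\le1+LN$, and $|S|\le2m(1+LN)$.

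Summing over $s$ gives $\sum_i\pi_i\le2m(1+LN)(2L)^m$. By (6) and $n\le L^r$,
$$\sum_i|C_i|\le(2m+1)(1+LN)(2L)^m .$$
Since $nk\ge nL^{m-2}/m$, the accuracy of $W^\theta$ is at most
$$m(2m+1)2^m\,\frac{L^3\,(1+N^\theta)}{n}.$$

Finally, draw the instance conditionally on being regular. This at most doubles the expectation in (5). As $L\le2n^{1/r}$, the rule's expected accuracy is $O\big((b+1)\,n^{-1+3/r}\big)$. ∎

### B.4 Proof of Technical Lemmas

#### B.4.1 Proof of Lemma 1

Let the functions $\phi_i(x)=\beta_i+g_i\cdot x$ witness the gaps. For a record $i$ in cluster $t$, set
$$W_i=u_t+\frac{\gamma\omega}2\,(\omega\beta_iu_t+E_tg_i).$$
Then $\|W_i-D_i\|\le\gamma\omega$. Let $\tilde q=u_t+\omega E_tx$ with $x\in P_i$, so that $\|\tilde q\|\le2$.

For a record $j$ in the same cluster, $\tilde q\cdot W_j=1+\gamma\omega^2\phi_j(x)/2$. So record $i$ leads its cluster by at least $\gamma\omega^2\rho_0/2$, and its score is at least $1-\omega$. For a record $j$ in another cluster,
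$$\tilde q\cdot W_j\le(1-8\omega)+\omega+2\omega=1-5\omega .$$
Dividing by $\|\tilde q\|$ gives margin at least $\gamma\omega^2\rho_0/4$. ∎

#### B.4.2 Proof of Lemma 2

For $x\in[0,1]$ we have $e^{\lambda x}\le1+(\lambda+\lambda^2)x$. By independence, $\mathbb Ee^{\lambda S^\theta}\le e^{(\lambda+\lambda^2)\mu}$. Jensen's inequality gives
$$\lambda\,\mathbb E\max_\theta S^\theta\le\ln\sum_\theta\mathbb Ee^{\lambda S^\theta}\le b+(\lambda+\lambda^2)\mu .\qquad∎$$

#### B.4.3 Proof of Lemma 3

Choose the vectors independently and uniformly from $[L]^m$. If $m$ of them span dimension less than $2r$, they can be ordered so that the last $2r+1$ lie in the span of the first $2r-1$. A uniform grid point lies in a given subspace of dimension at most $2r-1$ with probability at most $L^{-(2r+1)}$. The probability of failure is therefore at most
$$n^mL^{-(2r+1)^2}\le L^{4r^2-(2r+1)^2}<1.\qquad∎$$

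#### B.4.4 Proof of Lemma 4

We may assume $\eta R\le1$. Let $t=\sqrt{\eta R}$, so that $\eta\le t$. For any fixed vector $w$ and any $s>0$, the bound on the Gaussian density gives
$$\Pr(|w\cdot X|<s\|w\|)\le s, \tag{7}$$
and the same holds for $Y$.

Let $\mathcal E$ be the event in the lemma. Let $X'$ be an independent copy of $X$, let $V'=f(X')-g(Y)$, and let $\mathcal E'$ be the corresponding event for $(X',Y)$. The two events are conditionally independent given $Y$. By Cauchy–Schwarz and symmetry,
$$\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E')\le2\Pr\big(\mathcal E\cap\mathcal E'\cap\{\|V\|\le\|V'\|\}\big).$$
On the last event, the vector $w=V-V'=f(X)-f(X')$ satisfies $|w\cdot Y|<2\eta\|V'\|$. There are two cases.

**Case 1, $|w\cdot Y|<t\|w\|$.** Since $w$ is independent of $Y$, this has probability at most $t$ by (7).

**Case 2, $|w\cdot Y|\ge t\|w\|$.** Then $\|w\|<2\eta\|V'\|/t$, so
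$$|V'\cdot X|\le|V\cdot X|+R\|w\|<(\eta+2t)\|V'\|\le3t\|V'\| .$$
Since $V'$ is independent of $X$, this has probability at most $3t$ by (7).

Hence $\Pr(\mathcal E)^2\le8t$, and $\Pr(\mathcal E)\le3(\eta R)^{1/4}$. ∎
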